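# How Many Statistics Does a Non-Parametric Bandit Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic bandits with bounded rewards, the optimal regret is governed by an infimum of Kullback-Leibler divergences, $\mathcal K_{\inf}(F,\mu)$, which depends on the whole distribution $F$ of an arm. We ask how many statistics of $F$ are needed to recover it within a factor $1+\varepsilon$, for every $F$ and every threshold $\mu\le 1-\delta$ revealed afterwards. We prove that the answer is
$$\frac{1+o(1)}{2\pi^2}\,\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta^2}$$
as $\varepsilon\to0$, uniformly in $\delta\le1/2$. Averages of explicit rational functions of the rewards attain this size, and no continuous summary improves on it. In comparison, $\Theta((\varepsilon\delta)^{-1/2})$ moments are needed, and no fixed grid suffices. With a fixed number $m\ge2$ of statistics, the best factor is of order $\delta^{-1/m}$. We derive variants of `MED` and `IMED` that store a few weighted rewards per arm and are within $1+\varepsilon$ of asymptotic optimality, however small the gaps.

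## 1 Introduction

In a stochastic multi-armed bandit, a learner faces $K$ unknown distributions $F_1,\dots,F_K$ with means $\mu_1,\dots,\mu_K$. At each round it selects an arm and receives an independent sample from that arm. Let $\mu^\star=\max_k\mu_k$, and let $N_k(T)$ count the selections of arm $k$ in $T$ rounds. Performance is measured by the *regret* $\sum_k(\mu^\star-\mu_k)\,\mathbb E[N_k(T)]$.

We work with the family $\mathcal F$ of all distributions on $[0,1]$, and write $\mu_F$ for the mean of $F$. An algorithm is *uniformly efficient* if its regret is $o(T^\alpha)$ for all $\alpha>0$ on every instance. Each sub-optimal arm then obeys [Lai and Robbins, 1985, Burnetas and Katehakis, 1996]
$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{\mathcal K_{\inf}(F_k,\mu^\star)},\qquad \mathcal K_{\inf}(F,\mu)=\inf_{G\in\mathcal F}\{\mathrm{KL}(F,G):\mu_G\ge\mu\}.\tag{1}$$
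We abbreviate $\mathcal K_{\inf}$ to $\mathcal K$. For $\mu<1$, requiring $\mu_G>\mu$ gives the same value, and Honda and Takemura [2010] showed that
$$\mathcal K(F,\mu)=\max_{0\le\lambda\le1/(1-\mu)}\mathbb E_F\left[\log(1-\lambda(X-\mu))\right].\tag{2}$$

**Optimal algorithms and their approximations** KL-UCB [Cappé et al., 2013], `MED` and `IMED` [Honda and Takemura, 2011, 2015] evaluate (2) on empirical distributions, and therefore keep every reward. Baudry et al. [2023] examine three shortcuts:

- Their `FMED` linearizes $\mathcal K$ in the threshold, but still stores all rewards.
- Their `OMED` hands (2) to a portfolio algorithm and discards the rewards. Each reward is then tied to the threshold in force when it arrived. They control the resulting bias with duels and a known bound $\mu^\star<\mu_{\max}<1$.
- Mean-preserving rounding to a fixed grid [Riou and Honda, 2020] serves all thresholds at once. However, they observe that it loses an unbounded factor when the gaps are small.

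This comparison leads to a question that, to our knowledge, has not been considered. *If the rewards are discarded before the threshold is known, what is the smallest description of an arm that retains $\mathcal K$ up to a given factor?* We ask for a factor because the regret scales with $1/\mathcal K$, and $\mathcal K$ can be arbitrarily small.

**Size/accuracy trade-off** A *summary of size $m$* is a map $\Phi:\mathcal F\to\mathbb R^m$ that is continuous along finite mixtures. That is, $\pi\mapsto\Phi(\sum_i\pi_iP_i)$ is continuous on the simplex for every finite family $(P_i)$ in $\mathcal F$. This covers the expectations of any $m$ bounded measurable functions, and all weakly continuous non-linear statistics.

The *loss factor* $\rho(\Phi,\delta)$ is the least $\rho\ge1$ (infinite if none exists) such that
$$\Phi(F)=\Phi(G)\quad\Longrightarrow\quad\mathcal K(F,\mu)\le\rho\,\mathcal K(G,\mu)\quad\text{for all }\mu\le1-\delta .$$
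Equivalently, it is the least $\rho$ for which some function of $(\Phi(F),\mu)$ always lies between $\mathcal K(F,\mu)/\rho$ and $\mathcal K(F,\mu)$ on this range. We study two quantities:

- $m(\varepsilon,\delta)$, the least size of a summary with loss factor at most $1+\varepsilon$;
- $\rho_m(\delta)$, the infimum of the loss factors of summaries of size $m$.

**Earlier work** The closest work is by Honda and Takemura [2012], whose DMED-M policy uses the first $m$ moments. They prove that its regret constant tends to (1) as $m\to\infty$ on each fixed instance. They give no rate, no uniformity over instances, and no lower bound for other statistics. Ryu and Bhatt [2024] also use moments, for confidence sequences.

More recently, Vashishtha and Maillard [2026] obtained logarithmic regret from a reservoir of rewards. Its size grows with the horizon and the inverse gaps, and their constant is not that of (1). Jouanne et al. [2026] give a portfolio algorithm with logarithmic regret and horizon-free memory. Applied to (2), it would still need the threshold when each reward arrives.

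**Outline and contributions** Section 2 introduces *rational summaries*, a compression rule that maintains them, and the resulting algorithms `CMED` and `CIMED`. Section 3 determines $m(\varepsilon,\delta)$ with its leading constant, the order of $\rho_m(\delta)$ for fixed $m$, and the order of the loss of moments. It then transfers these results to the regret. Section 4 gives a small example. Table 1 collects the sizes, and complete proofs are in the appendices.

| Summary of an arm | Size needed for loss factor $1+\varepsilon$ |
|---|---|
| Fixed grid [Riou and Honda, 2020] | none suffices [Baudry et al., 2023] |
| Moments [Honda and Takemura, 2012] | $\Theta((\varepsilon\delta)^{-1/2})$ (Proposition 2) |
| Rational summary (this paper) | $\frac{1+o(1)}{2\pi^2}\log\frac1\varepsilon\log\frac1{\varepsilon\delta^2}$ (Theorem 1) |
| Any summary | at least $\frac{1-o(1)}{2\pi^2}\log\frac1\varepsilon\log\frac1{\varepsilon\delta^2}$ (Theorem 1) |

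Table 1: Statistics needed per arm for thresholds $\mu\le1-\delta$, as $\varepsilon\to0$.

## 2 Compressed MED algorithms

### 2.1 What to keep: rational summaries

Substituting $\lambda=z/(1-z\mu)$ in (2) separates the data from the threshold:
$$\mathcal K(F,\mu)=\sup_{0\le z<1}\left\{\mathbb E_F[\log(1-zX)]-\log(1-z\mu)\right\}.\tag{3}$$
We record the derivative of the first term at a few points. Given *nodes* $z_1=0$ and $z_2,\dots,z_m\in[0,1)$, possibly repeated, define
$$q(x)=\prod_{j=1}^m(1-z_jx),\qquad\Phi_{\mathbf z}(F)=\left(\mathbb E_F\left[\frac{X^r}{q(X)}\right]\right)_{r=1,\dots,m}.$$
Since $q(0)=1$, these $m$ functions and the constants span $\mathcal V=\{p/q:\deg p\le m\}$. Hence $\Phi_{\mathbf z}(F)$ determines $\mathbb E_F[f]$ for every $f\in\mathcal V$, including $f(x)=x$.

When all nodes are zero, $\Phi_{\mathbf z}$ is the vector of moments. Like moments, rational summaries can be merged across data sets or updated over a sliding window.

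### 2.2 How to keep it: `CMED` and `CIMED`

To evaluate (2), it is convenient to represent the summary by a distribution with few atoms. We call the nodes *paired* if $m$ is odd and $z_2=z_3$, $z_4=z_5$, and so on.

---
**Algorithm 1** Compression of the rewards of one arm

**Input:** paired nodes $z_1,\dots,z_m$. Start from the zero measure.

For each new reward $X$:

1. Add a unit mass at $X$.
2. If there are now $m+2$ distinct atoms $x_0,\dots,x_{m+1}$, with masses $p_i$:
   - set $c_i=q(x_i)/\prod_{l\ne i}(x_i-x_l)$ and $\gamma=\min_{i:c_i<0}p_i/|c_i|$;
   - replace each $p_i$ by $p_i+\gamma c_i$, and delete one atom of mass zero.

**Output** after $n$ rewards: $\widetilde F_n$, the current measure divided by $n$.

---

If the products in $c_i$ are cached, each reward costs $\mathcal O(m)$ arithmetic operations. Step 2 is Carathéodory's reduction. The pairing makes its error one-sided, as in the theory of Chebyshev systems [Karlin and Studden, 1966], which Honda and Takemura [2012] apply to moments. For $m=1$, the step splits the middle atom between its two neighbours. It is thus a higher-order form of mean-preserving rounding.

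**Lemma 1** (Errors do not accumulate). *For any rewards with empirical distribution $F_n$, we have $\Phi_{\mathbf z}(\widetilde F_n)=\Phi_{\mathbf z}(F_n)$ and*
$$\mathcal K(F_n,\mu)/\rho(\Phi_{\mathbf z},\delta)\le\mathcal K(\widetilde F_n,\mu)\le\mathcal K(F_n,\mu).$$
*The first inequality holds for $\mu\le1-\delta$, and the second for all $\mu<1$.*

Let $\widetilde F_k(t)$ be the compressed distribution of arm $k$ at time $t$, and $\mu^\star(t)$ the best empirical mean. Put $\widetilde{\mathcal K}_k(t)=\mathcal K(\widetilde F_k(t),\mu^\star(t))$. After one pull of each arm:

- `CIMED` pulls an arm minimizing $N_k(t)\widetilde{\mathcal K}_k(t)+\log N_k(t)$;
- `CMED` pulls arm $k$ with probability proportional to $\exp(-N_k(t)\widetilde{\mathcal K}_k(t))$.

## 3 Theoretical guarantees

Throughout, $0<\delta\le1/2$. We begin with the main result.

**Theorem 1** (Optimal size of a summary). *There are absolute constants $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, with $L=\log(1/\varepsilon)$ and $D=\log(1/\delta)$,*
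$$\left|m(\varepsilon,\delta)-\frac{L^2+2LD}{2\pi^2}\right|\le C\,(L+D)\log L .$$
*The upper bound is attained by a rational summary with explicit paired nodes.*

For fixed $\delta$, this says that $\rho_m(\delta)=1+\exp(-(\pi\sqrt2+o(1))\sqrt m)$. The upper bound rests on a certificate that applies to any nodes.

**Proposition 1** (Certificate). *Let $w_j=\sqrt{1-z_j}$ and*
$$Z=\sup_{0<w\le1}\ \frac{w^2}{\delta+(1-\delta)w^2}\prod_{j=2}^m\left|\frac{w-w_j}{w+w_j}\right|.$$
*If $\Phi_{\mathbf z}(F)=\Phi_{\mathbf z}(G)$, then $\mathcal K(F,\mu)\ge(1-64Z)\,\mathcal K(G,\mu)$ for all $\mu\le1-\delta$.*

*Proof sketch of Proposition 1 and Theorem 1.* Let $h_F(z)$ be the mean of $F$ after reweighting by $1/(1-zx)$. The maximizer in (3) is found by inverting $h_F$, and $\mathcal K$ is an integral of a function of this inverse. Equal summaries make $h_F$ and $h_G$ agree at the nodes. Both functions preserve the upper half-plane. We show that this bounds the *horizontal* distance between their graphs by a Blaschke product, however flat the graphs are. Nearly deterministic arms, which have flat graphs and defeat fixed grids, are therefore covered. We then place the nodes to make the product small.

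For the lower bound, we use nodes with the same density to build perturbations that each change $\mathbb E[\log(1-zX)]$ at exactly one node. By the Borsuk–Ulam theorem, a smaller summary misses some combination of them. Details are in Appendices B and C. $\square$

Several ingredients come from approximation theory. Root-exponential rates from clustered nodes go back to Newman [1964], and linearly tapered node densities are analysed by Trefethen et al. [2021]. Beckermann et al. [2022] use Blaschke products to bound relative errors in the *values* of interpolants of Markov functions, whereas we need to control an inverse function. The use of Borsuk–Ulam against continuous encodings follows DeVore et al. [1989].

The same tools quantify the convergence theorem of Honda and Takemura [2012], and show that moments are far from optimal.

**Proposition 2** (Moments). *For $m\ge6/\sqrt\delta$, the loss factor $\rho$ of the first $m$ moments satisfies $c/(\delta m^2)\le\rho-1\le C/(\delta m^2)$, for absolute constants $c,C>0$.*

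We next fix the size and let the threshold approach the upper end of the support.

**Theorem 2** (Summaries of fixed size). *For every $m\ge2$,*
$$16^{-m-1}\,\delta^{-1/m}\le\rho_m(\delta)\le1+\delta^{-1/m}.$$

In particular, no summary of finite size retains $\mathcal K$ within any constant factor for all $\mu<1$. A bound such as the $\mu_{\max}$ of Baudry et al. [2023] is therefore unavoidable for summaries. The proof is in Appendix D. We now return to the regret.

**Theorem 3** (Regret of compressed MED). *Take paired nodes with $\rho=\rho(\Phi_{\mathbf z},\delta)<\infty$. On every instance with $\mu^\star\le1-\delta$, `CMED` and `CIMED` satisfy, for each sub-optimal arm $k$,*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac{\rho}{\mathcal K(F_k,\mu^\star)} .$$
*On all other instances their regret is $\mathcal O(\log T)$.*

The nodes depend on neither the horizon nor the gaps. A wrong choice of $\delta$ affects only the constant.

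Conversely, the loss factor is paid in regret. Call $\psi(F,\mu)\in[0,\infty]$ a *surrogate based on $\Phi$* if:

- it depends on $F$ only through $\Phi(F)$;
- it vanishes for $\mu\le\mu_F$ and is finite for $\mu<1$;
- for $\mu_F<\mu<1$, $\psi(F_n,\mu)\to\psi(F,\mu)$ almost surely along the empirical distributions of i.i.d. samples from $F$.

**Proposition 3** (Converse). *Suppose that `IMED`, run with a surrogate based on $\Phi$ in place of $\mathcal K$ and a fixed tie-breaking rule, is uniformly efficient. For every $0<r<\rho(\Phi,\delta)$, there is a two-armed instance with $\mu_2<\mu^\star\le1-\delta$ on which*
$$\liminf_{T\to\infty}\frac{\mathbb E[N_2(T)]}{\log T}\ge\frac r{\mathcal K(F_2,\mu^\star)}.$$

Both statements are proved in Appendix E.

**Scope of the lower bounds** They concern continuous functions of a distribution. They do not apply to discontinuous encodings, or to estimates such as that of `OMED`, which depend on the order of the rewards and on past thresholds. Our operation counts assume exact real arithmetic.

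## 4 Numerical illustration

Proposition 1 is already useful at small sizes. Take $\delta=0.1$, and use each of the values $w_j\in\{0.9,\,0.5,\,0.2,\,0.07,\,0.02\}$ twice, so that $m=11$. Evaluating the one-variable supremum numerically gives $Z\approx1.0\cdot10^{-4}$, while $Z\le1.5\cdot10^{-4}$ is enough for $\rho\le1.01$.

Twelve weighted rewards per arm thus bring `CIMED` within $1\%$ of (1) on every instance with $\mu^\star\le0.9$. The same certificate requires about $95$ moments. No proof relies on this evaluation, and we report no simulations.

## 5 Conclusion

We determined how many statistics are needed to retain $\mathcal K_{\inf}$ within a factor $1+\varepsilon$ at all thresholds below $1-\delta$. Rational averages are optimal to first order, and they can be maintained by a higher-order rounding rule that plugs directly into `MED` and `IMED`.

The second-order term in Theorem 1 remains open. So does the case of several constraints, as in heavy-tailed models, where the dual variable is a vector and our complex-analytic argument does not directly apply.

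## References

- S. Agrawal, S. Juneja, W. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.
- D. Baudry, F. Pesquerel, R. Degenne, O.-A. Maillard. Fast asymptotically optimal algorithms for non-parametric stochastic bandits. *NeurIPS*, 2023.
- B. Beckermann, J. Bisch, R. Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. *Numer. Algorithms*, 2022.
- A. Burnetas, M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz. Kullback-Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*, 2013.
- T. Cover. Universal portfolios. *Math. Finance*, 1991.
- R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
- A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
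- J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- J. Honda, A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Mach. Learn.*, 2011.
- J. Honda, A. Takemura. Stochastic bandit based on empirical moments. *AISTATS*, 2012.
- J. Honda, A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.
- V. Jouanne, M. L. Santoni, M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.
- S. Karlin, W. Studden. *Tchebycheff Systems*. Interscience, 1966.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
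- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- C. Riou, J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*, 2020.
- J. J. Ryu, A. Bhatt. On confidence sequences for bounded random processes via universal gambling strategies. *IEEE Trans. Inf. Theory*, 2024.
- L. N. Trefethen, Y. Nakatsukasa, J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.*, 2021.
- S. Vashishtha, O.-A. Maillard. Bounded-memory Dirichlet process posterior sampling: logarithmic regret where parametric approximations stall. arXiv:2612.39248, 2026.

## A Notation and toolbox

### A.1 Notation

- $c$ and $C$ are positive absolute constants that may change from line to line.
- $\mathbb H=\{w:\operatorname{Re}w>0\}$. The map $w\mapsto z=1-w^2$ is conformal from $\mathbb H$ onto $\Omega=\mathbb C\setminus[1,\infty)$.
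- For $a\ge0$, $b_a(w)=(w-a)/(w+a)$. It has modulus at most $1$ on $\mathbb H$, and $b_0\equiv1$.
- For $z\in\Omega$,
$$Q_F(z)=\mathbb E_F\frac X{1-zX},\qquad M_F(z)=\mathbb E_F\frac1{1-zX}=1+zQ_F(z),\qquad h_F=\frac{Q_F}{M_F}.$$
- For $\mu_F<u<1$,
$$z_F(u)=\sup\{z\in[0,1):h_F(z)<u\},\qquad\lambda_F(u)=\frac{z_F(u)}{1-u\,z_F(u)}.$$

### A.2 Classical results

**(F1)** Let $\eta$ be the arcsine law on $[0,1]$. For $\alpha,\beta\in\mathbb C$,
$$\int\log|\theta\alpha+(1-\theta)\beta|\,\eta(d\theta)\ge\log\frac{|\alpha-\beta|}4,$$
with equality if $0$ lies on the segment $[\alpha,\beta]$. This is the equilibrium potential of a segment [Ransford, 1995].

**(F2)** (Schwarz lemma) If $\Theta$ is holomorphic on $\mathbb H$, $|\Theta|\le1$, and $\Theta$ vanishes at $w_1,\dots,w_m>0$ with multiplicity, then $|\Theta|\le\prod_j|b_{w_j}|$.

**(F3)** [Matoušek, 2003] If $n>m$, a continuous map from the boundary of $[-1,1]^n$ to $\mathbb R^m$ agrees at two opposite points (Borsuk–Ulam). A continuous map from the simplex with $m+2$ vertices to $\mathbb R^m$ agrees at two points with disjoint supports (topological Radon theorem).

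**(F4)** [Garivier et al., 2019] If a $[0,1]$-valued statistic has means $p$ and $p'$ under $P$ and $P'$, then $\mathrm{KL}(P,P')\ge\mathrm{kl}(p,p')$, the Bernoulli divergence. Moreover, $\mathrm{kl}(p,p')\ge2(p-p')^2$ and $\mathrm{kl}(p,p')\ge(p-p')^2/(2\max(p,p'))$.

### A.3 The reweighted mean

**Lemma 2** (Properties of $h_F$).

1. *$h_F$ is holomorphic on $\Omega$, $h_F(0)=\mu_F$, and $M_F=1/(1-zh_F)$. If $F$ is a Dirac mass, $h_F$ is constant. Otherwise $\operatorname{Im}h_F(z)$ has the sign of $\operatorname{Im}z$, and $h_F'>0$ on $(-\infty,1)$.*
2. *For $\mu_F<\mu<1$, $\mathcal K(F,\mu)=\int_{\mu_F}^\mu\lambda_F(u)\,du$. Any $z\in[0,1)$ with $h_F(z)=\mu<1$ attains the supremum in (3).*
3. *If $\Phi_{\mathbf z}(F)=\Phi_{\mathbf z}(G)$, then $h_F-h_G$ vanishes at the nodes, with multiplicity.*

*Proof.* 1. Put $m_r=\mathbb E_F[X^r/|1-zX|^2]$. Then $Q_F=m_1-\bar zm_2$ and $M_F=m_0-\bar zm_1$. For real $z$ we have $M_F>0$. For non-real $z$, $\operatorname{Im}M_F\neq0$ unless $X=0$ almost surely, in which case $M_F=1$. So $M_F$ never vanishes, and
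$$\operatorname{Im}h_F(z)=\operatorname{Im}z\cdot\frac{m_0m_2-m_1^2}{|M_F|^2}.$$
By Cauchy–Schwarz, the fraction is positive unless $F$ is a Dirac mass. On the real axis it equals $h_F'$. The formula for $M_F$ follows from $M_F=1+zh_FM_F$.

2. The objective in (3) vanishes at $z=0$ and has derivative
$$\frac\mu{1-z\mu}-\frac{h_F(z)}{1-zh_F(z)}=\int_{h_F(z)}^\mu\frac{du}{(1-zu)^2}.$$
Since $h_F$ is non-decreasing, the second claim follows, and the supremum is the integral of the positive part of this derivative. By Fubini's theorem, it equals $\int_{\mu_F}^\mu\int_0^{z_F(u)}(1-zu)^{-2}\,dz\,du$. The inner integral is $\lambda_F(u)$.

3. We have $Q_F^{(r)}(z_j)=r!\,\mathbb E_F[X^{r+1}/(1-z_jX)^{r+1}]$. The integrand lies in $\mathcal V$ when $r$ is less than the multiplicity of $z_j$. Conclude with $h_F-h_G=(Q_F-Q_G)/(M_FM_G)$. $\square$

## B Proofs of Lemma 1 and Proposition 1: accuracy of rational summaries

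### B.1 Proof of Lemma 1

The sum $\sum_ic_if(x_i)$ is the divided difference of order $m+1$ of $qf$, so it vanishes for $f\in\mathcal V$. Taking $f=1$ shows that some $c_i$ is negative. Step 2 therefore preserves non-negativity, the total mass and the summary. This gives the first inequality.

For $\zeta\in(0,1)$, the function $xq(x)/(1-\zeta x)$ is a polynomial of degree less than $m$ plus $\zeta^{-1}q(1/\zeta)/(1-\zeta x)$. The divided difference of $1/(1-\zeta x)$ is $\zeta^{m+1}/\prod_i(1-\zeta x_i)$. Hence
$$\sum_ic_i\frac{x_i}{1-\zeta x_i}=\frac{\prod_{j=1}^m(\zeta-z_j)}{\prod_i(1-\zeta x_i)}\ge0,$$
because the nodes are paired. Integrating over $\zeta\in(0,z)$ gives $\sum_ic_i\log(1-zx_i)\le0$. So no reduction increases the integral of $\log(1-zx)$, and (3) gives the second inequality. $\square$

### B.2 Horizontal distance between the graphs

**Lemma 3.** *Let $\Phi_{\mathbf z}(F)=\Phi_{\mathbf z}(G)$ and $\mu_F<u<1$, and suppose $z_F(u)<z_G(u)$. Put $w_-=\sqrt{1-z_G(u)}$, $w_+=\sqrt{1-z_F(u)}$ and $B=\prod_{j=1}^mb_{w_j}$. For every $a\in[w_-,w_+)$,*
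$$1-\frac a{w_+}\le8\max_{[a,w_+]}|B| .$$

*Proof.* On $\mathbb H$, define $f(w)=h_F(1-w^2)-u$ and $g(w)=h_G(1-w^2)-u$. Then $f\ge0>g$ on $(w_-,w_+)$, and both functions are negative on $(w_+,\infty)$. In particular, $F$ is not a Dirac mass.

For $\theta\in(0,1)$, let $f_\theta=\theta f+(1-\theta)g$. By Lemma 2, $f_\theta$ has no non-real zero and has negative derivative on $(0,\infty)$. It thus has at most one zero $\omega_\theta$, which is simple and lies in $(0,w_+]$. Set $\omega_\theta=0$ if there is none.

The functions $e_\theta=f_\theta/b_{\omega_\theta}$ are holomorphic and zero-free on $\mathbb H$. They are locally bounded uniformly in $\theta$, because the $f_\theta$ and their derivatives are. Since $|e_\theta|\ge|f_\theta|$, (F1) gives
$$E(w):=\int\log|e_\theta(w)|\,\eta(d\theta)\ge\log\frac{|f(w)-g(w)|}4 .$$
The function $E$ averages harmonic functions that are locally uniformly bounded above, and it is finite wherever $f\ne g$. By Harnack's inequality it is harmonic on $\mathbb H$. Write $E=\operatorname{Re}\mathcal E$ with $\mathcal E$ holomorphic, and let
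$$\Theta=\tfrac14(f-g)e^{-\mathcal E}.$$
Then $|\Theta|\le1$, and $\Theta$ vanishes at the $w_j$ by Lemma 2. So $|\Theta|\le|B|$ by (F2).

For $w\in(w_-,w_+)$, the point $0$ lies between $f(w)$ and $g(w)$. The equality case of (F1) yields
$$\log|B(w)|\ge\log|\Theta(w)|=\int\log|b_{\omega_\theta}(w)|\,\eta(d\theta)\ge\int\log|w-\omega_\theta|\,\eta(d\theta)-\log(2w_+).$$
Now average over $w$ under the arcsine law of $[a,w_+]$. By (F1), the average of $\log|w-\omega_\theta|$ is at least $\log((w_+-a)/4)$ for each $\theta$. Hence $\max_{[a,w_+]}|B|\ge(w_+-a)/(8w_+)$. $\square$

### B.3 Proof of Proposition 1

The two distributions have the same mean. By Lemma 2, it suffices to prove $\lambda_F(u)\ge(1-64Z)\lambda_G(u)$ for $\mu_F<u\le1-\delta$. This is clear if $z_F(u)\ge z_G(u)$.

Otherwise, use the notation of Lemma 3 and let $W(w)=w^2/(\delta+(1-\delta)w^2)$. A direct computation gives
$$1-\frac{\lambda_F(u)}{\lambda_G(u)}=\frac{w_+^2-w_-^2}{(1-w_-^2)(1-u+uw_+^2)}\le W(w_+)\,\frac{1-w_-^2/w_+^2}{1-w_-^2}.\tag{4}$$
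Take $a=\max(w_-,w_+/\sqrt2)$. On $[a,w_+]$ we have $W\ge W(w_+)/2$. The factor $b_1$ of $B$, which comes from the node $z_1=0$, satisfies $|b_1|\le1-a^2$ there. Thus $|B|\le2Z(1-a^2)/W(w_+)$ on this interval, and Lemma 3 gives
$$1-\frac{a^2}{w_+^2}\le2\left(1-\frac a{w_+}\right)\le\frac{32Z(1-a^2)}{W(w_+)}.$$
If $a=w_-$, then (4) is at most $32Z$. If $a=w_+/\sqrt2$, we get $W(w_+)\le64Z$, and the last fraction in (4) is at most $1$. $\square$

## C Proofs of Theorem 1 and Proposition 2: optimal size

### C.1 The density of nodes

Let
$$\Gamma(t)=\log\coth(|t|/2)=2\sum_{k\ge1\text{ odd}}\frac{e^{-k|t|}}k,$$
so that $|b_{e^{-s}}(e^{-t})|=e^{-\Gamma(t-s)}$. On $(0,\infty)$, $\Gamma$ is decreasing and is its own inverse. The series gives
$$\int_{\mathbb R}\Gamma=\frac{\pi^2}2,\qquad\int_{\mathbb R}|t|\,\Gamma(t)\,dt\le\frac{\pi^2}2,\qquad\int_t^\infty\Gamma\le\Gamma(t)\quad(t>0).$$
For $\Lambda\ge1$ and $t\in\mathbb R$, define
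$$H(t)=\big(\Lambda-(2t-D)_+\big)_+,\qquad\varphi=\frac{2H}{\pi^2},\qquad\overline m(\Lambda)=\int_0^\infty\varphi=\frac{\Lambda^2+2\Lambda D}{2\pi^2}.$$
Since $H$ is $2$-Lipschitz,
$$\left|\int_{\mathbb R}\Gamma(t-s)\varphi(s)\,ds-H(t)\right|\le2.\tag{5}$$

### C.2 Upper bound

For $1\le j\le\overline m(\Lambda)/2$, let $s_j$ be the least solution of $\int_0^{s_j}\varphi=2j$. Besides $z_1=0$, take two nodes at each point $1-e^{-2s_j}$, and $2\lceil\Lambda/\pi^2\rceil$ further nodes at $0$. These nodes are paired, and $m\le\overline m(\Lambda)+\Lambda+3$.

Fix $w=e^{-t}$ with $t>0$. We bound $-\log\prod_{j\ge2}|b_{w_j}(w)|$ from below. The further nodes at $0$ contribute at least
$$\frac{2\Lambda}{\pi^2}\Gamma(t)\ge\int_{-\infty}^0\Gamma(t-s)\varphi(s)\,ds .$$
Any interval $I\subset(0,\infty)$ contains at least $\int_I\varphi-2$ of the points $s_j$, each counted twice. Apply this to $I=\{s>0:\Gamma(t-s)>v\}$ and integrate over $0<v<A$, where $A=\Gamma(1/\Lambda)\le\log(2\Lambda+1)$. This gives
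$$2\sum_j\Gamma(t-s_j)\ge\int_0^\infty\min\{\Gamma(t-s),A\}\,\varphi(s)\,ds-2A.$$
Truncating at $A$ changes the integral by at most
$$\frac{2\Lambda}{\pi^2}\int_{\mathbb R}(\Gamma-A)_+=\frac{4\Lambda}{\pi^2}\int_A^\infty\Gamma\le\frac{4\Lambda}{\pi^2}\Gamma(A)<1.$$
By (5), the total contribution is at least $H(t)-3-2\log(2\Lambda+1)$. Since $W(e^{-t})\le e^{-(2t-D)_+}$, we obtain
$$Z\le e^3(2\Lambda+1)^2e^{-\Lambda}.$$
Choose $\Lambda=L+3\log L$. For $L$ large enough, $64Z\le\varepsilon/2$, and Proposition 1 bounds the loss factor by $1+\varepsilon$. The size is at most $\overline m(L)+C(L+D)\log L$.

### C.3 Two lemmas for the lower bounds

We parametrize rewards by $x=1/(1+\tau^2)$ with $\tau>0$, and describe distributions through $\tau$. For $z=1-w^2$,
$$1-zx=\frac{\tau^2+w^2}{\tau^2+1}.$$
For a measure $\nu$, possibly signed, write $U_\nu(w)=\int\log(1-zx)\,d\nu$.

**Lemma 4** (A necessary condition). *Suppose that $\mathbb E_G[\tau^{-2}]\le1/(2\delta)$, and that $\mathcal K(F,\mu)\le(1+\varepsilon)\mathcal K(G,\mu)$ for all $\mu\le1-\delta$. For $w\in(0,1)$ and $\overline w=\max(w,\sqrt\delta)$,*
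$$U_F(w)-U_G(w)\le\varepsilon\,\mathbb E_G\left[\log(1+\tau^2/\overline w^2)\right].$$

*Proof.* We have $M_G(1^-)=1+\mathbb E_G[\tau^{-2}]\le1/\delta$. So the threshold $\mu=h_G(z)$ satisfies $\mu\le1-1/M_G(1^-)\le1-\delta$. By Lemma 2 and (3),
$$\mathcal K(G,\mu)=U_G(w)+\log M_G(z),\qquad\mathcal K(F,\mu)\ge U_F(w)+\log M_G(z).$$
Hence $U_F(w)-U_G(w)\le\varepsilon\,\mathcal K(G,\mu)$. Conclude with $M_G(z)\le\overline w^{-2}$ and $1-zx\le\tau^2+\overline w^2$. $\square$

Let $P_a$ be the law of $\tau=av$, where $v$ has density $3v^2(1+v^2)^{-5/2}$ on $(0,\infty)$. We have $\mathbb E[v^{-2}]=2$ and $\mathbb E[v^{3/2}]<\infty$. Together with $\log(1+y^2)\le C\min(y^{1/2},y^{3/2})$, this gives
$$\mathbb E_{P_a}[\tau^{-2}]=\frac2{a^2},\qquad\mathbb E_{P_a}\left[\log\left(1+\frac{\tau^2}{w^2}\right)\right]\le C\,\frac aw\,e^{-|\log(a/w)|/2}.\tag{6}$$

**Lemma 5** (Perturbations). *Let $a>0$ and $\sigma\ge1$. Let $B$ be a finite product of factors $b_s$, with $B(1)=0$ and $\tau|B'(i\tau)|\le\sigma(1+\tau/a)$ for all $\tau>0$. There is a signed measure $\nu$ of total mass zero, with $|\nu|\le P_a$, such that*
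$$U_\nu(w)=\frac{B(w)\,k(w/a)}\sigma\quad\text{for }0<w\le1,\qquad\text{where }k(v)=\frac{v^3}{(1+v)^6}.$$

*Proof.* Put $V(w)=B(w)k(w/a)$ and $d\nu=\operatorname{Re}V'(i\tau)\,d\tau/(\pi\sigma)$. The total mass is zero, because $\operatorname{Re}V'(i\tau)=\frac d{d\tau}\operatorname{Im}V(i\tau)$ and $V(0)=V(\infty)=0$.

On the imaginary axis, $|B|=1$, and $vk'(v)/k(v)=3(1-v)/(1+v)$ has modulus $3$. With $v=\tau/a$, it follows that
$$\tau|V'(i\tau)|\le\frac{(\sigma(1+v)+3)\,v^3}{(1+v^2)^3}\le\frac{5\sigma v^3}{(1+v^2)^{5/2}}.$$
Since $5/\pi<3$, we get $|\nu|\le P_a$.

Finally, $V'$ is a real rational function that is bounded on $\overline{\mathbb H}$. Poisson's formula gives $V'(w)=\sigma\int\frac{2w}{w^2+\tau^2}\,d\nu$ for $w>0$. Integrate from $1$ to $w$ and use $V(1)=0$. $\square$

### C.4 Lower bound

Let $\Lambda=L-4\log L$ and $n=\lfloor\overline m(\Lambda)\rfloor$. Suppose that a summary $\Phi$ of size $m<n$ has loss factor at most $1+\varepsilon$.

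**One perturbation per node** For $0\le j\le n$, define $t_j\in[0,(D+\Lambda)/2]$ by $\int_0^{t_j}\varphi=j$, and put $w_j=e^{-t_j}$. In particular $w_0=1$. Consecutive $t_j$ are at least $\pi^2/(2\Lambda)$ apart, so
$$\sum_je^{-|t-t_j|/2}\le C\Lambda\qquad\text{for all }t\in\mathbb R.\tag{7}$$
For $j\ge1$, let $B_j=\prod_{0\le l\le n,\,l\ne j}b_{w_l}$. By (7),
$$\tau|B_j'(i\tau)|\le\sum_l\frac{2\tau w_l}{\tau^2+w_l^2}\le C\Lambda.$$
Apply Lemma 5 to $B_j$, with $a=w_j$ and $\sigma=C\Lambda$. It provides a measure $\nu_j$ with $U_{\nu_j}(w_l)=0$ for $l\ne j$.

For $l\ne j$, the value $\Gamma(t_j-t_l)$ is at most the integral of $\Gamma(t_j-s)\varphi(s)$ between $t_l$ and its neighbour on the side of $t_j$. Summing over $l$ and using (5) gives $|B_j(w_j)|\ge e^{-H(t_j)-2}$. Therefore
$$|U_{\nu_j}(w_j)|\ge\frac{c\,e^{-\Lambda}}\Lambda\max\left(1,\frac\delta{w_j^2}\right).\tag{8}$$

**A cube of distributions** Let $d=2\sqrt\delta$ and $a_j=\min(d/w_j,\,w_j^2/d^2)$. At most $C\Lambda^2$ indices have $w_j\le d$. Together with (7), this gives
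$$\sum_ja_j\le C\Lambda,\qquad\sum_j\frac{a_jd^2}{w_j^2}\le C\Lambda^2.$$
Choose $\kappa=c/\Lambda^2$ so that $\kappa\sum_ja_j\le1$ and $4\kappa\sum_ja_jd^2/w_j^2\le1$. Let $P_\ast$ be the Dirac mass at $\tau=d$. For $\xi\in[-1,1]^n$, set
$$F_\xi=\Big(1-\kappa\sum_{j=1}^na_j\Big)P_\ast+\kappa\sum_{j=1}^na_j\,(P_{w_j}+\xi_j\nu_j).$$
This is a probability distribution, and $F_\xi\le P_\ast+2\kappa\sum_ja_jP_{w_j}$. By (6), (7) and $a_jw_j\le d$,
$$\mathbb E_{F_\xi}[\tau^{-2}]\le\frac2{d^2}=\frac1{2\delta},\qquad\mathbb E_{F_\xi}\left[\log\left(1+\frac{\tau^2}{\overline w^2}\right)\right]\le C(1+\kappa\Lambda)\frac d{\overline w}\le\frac{Cd}{\overline w}.\tag{9}$$

**Conclusion** Each $F_\xi$ is the mixture of the distributions $F_s$, $s\in\{\pm1\}^n$, with weights $\prod_j\frac{1+s_j\xi_j}2$. Hence $\xi\mapsto\Phi(F_\xi)$ is continuous. By (F3), there are $\xi$ and $j$ with $|\xi_j|=1$ and $\Phi(F_\xi)=\Phi(F_{-\xi})$.

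Apply Lemma 4 at $w_j$ to this pair, in both orders. With (9), it gives
$$2\kappa a_j|U_{\nu_j}(w_j)|\le C\varepsilon\,d/\overline w_j.$$
Checking the cases $w_j\ge d$, $\sqrt\delta\le w_j<d$ and $w_j<\sqrt\delta$ shows that $a_j\max(1,\delta/w_j^2)\ge d/(8\overline w_j)$. By (8), we conclude that
$$\varepsilon\ge c\,\Lambda^{-3}e^{-\Lambda}\ge c\,L\,\varepsilon,$$
which is false for large $L$. Hence $m(\varepsilon,\delta)\ge n\ge\overline m(L)-C(L+D)\log L$. This completes the proof of Theorem 1. $\square$

### C.5 Proof of Proposition 2

For moments, all the $w_j$ in Proposition 1 equal $1$. Since $(1-w)/(1+w)\le e^{-2w}$,
$$64Z\le\frac{64}\delta\sup_{w>0}w^2e^{-2(m-1)w}\le\frac9{\delta(m-1)^2}\le\frac9{25}.$$
The upper bound follows.

For the lower bound, apply Lemma 5 with $B=b_1^{m+1}$, $a=1/m$ and $\sigma=4$. This is allowed because $\tau|B'(i\tau)|\le2(m+1)\tau\le4\tau/a$. As a function of $z$, $U_\nu$ vanishes to order $m+1$ at $0$. Expanding $\log(1-zx)$ shows that $\int x^r\,d\nu=0$ for $r\le m$.

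With $\kappa=1/(16\delta m^2)$, the distributions $F_\pm=(1-\kappa)P_\ast+\kappa(P_a\pm\nu)$ therefore share their first $m$ moments. By (6) and $a\le\sqrt\delta$, both satisfy $\mathbb E[\tau^{-2}]\le1/(2\delta)$ and $\mathbb E[\log(1+\tau^2/\delta)]\le C$. Lemma 4 at $w=a$ gives
$$C(\rho-1)\ge2\kappa|U_\nu(a)|=\frac\kappa{128}\left(\frac{m-1}{m+1}\right)^{m+1}\ge\frac c{\delta m^2}.\qquad\square$$

## D Proof of Theorem 2: summaries of fixed size

**Upper bound** Take $z_{j+1}=1/(1+\delta^{j/m})$ for $1\le j<m$. Let $\Phi_{\mathbf z}(F)=\Phi_{\mathbf z}(G)$ and $\mu_F<u\le1-\delta$, and write $\alpha=z_F(u)$, $\beta=z_G(u)$. By Lemma 2, it suffices to prove $\lambda_G(u)/\lambda_F(u)\le1+\delta^{-1/m}$ when $\alpha<\beta$. On $(\alpha,\beta)$ we have $h_F\ge u>h_G$, so this interval contains no node.

Suppose first that $\alpha\ge z_2$. We have
$$\frac{\lambda_G(u)}{\lambda_F(u)}=\frac{(1/\alpha-1)+(1-u)}{(1/\beta-1)+(1-u)}.$$
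If $\alpha$ and $\beta$ lie between consecutive nodes, this is at most $\delta^{-1/m}$. If they lie in $[z_m,1]$, it is at most $1+\delta^{(m-1)/m}/\delta=1+\delta^{-1/m}$.

Otherwise $\beta\le z_2$, and $h_F(\alpha)=h_G(\beta)=u$. Let $S_F(z)=\mathbb E_F[(X-u)^2/(1-zX)]$. The identity
$$(1-zu)\,\mathbb E_F\left[\frac{X-u}{1-zX}\right]=\mu_F-u+zS_F(z)$$
shows that $\alpha S_F(\alpha)=\beta S_G(\beta)=u-\mu_F$. The function $S_F$ is non-decreasing, and $(1-z)S_G(z)$ is non-increasing. Also $S_F(z_2)=S_G(z_2)>0$, since the integrand lies in $\mathcal V$. Thus
$$\alpha S_F(z_2)\ge\beta S_G(\beta)\ge\frac{\beta(1-z_2)}{1-\beta}S_F(z_2).$$
It follows that $\lambda_G(u)\le\beta/(1-\beta)\le\alpha/(1-z_2)\le(1+\delta^{-1/m})\lambda_F(u)$.

**Lower bound** The claim is trivial for $\delta=1/2$, so let $a=2\delta<1$. Write $Y=1-X$ and $y_j=a^{j/m}$. For $0\le j\le m$, let $R_j$ be the law under which $Y=y_j$ with probability $a/y_j$, and $Y=0$ otherwise. Under $R_{m+1}$, let $Y=1$.

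By (F3), any summary of size $m$ agrees on two mixtures of $R_0,\dots,R_{m+1}$ whose weights $\pi,\pi'$ have disjoint supports. Suppose that one of them uses $R_{m+1}$. Its mean is then below $1-a$, while the other has mean $1-a$. The threshold $\mu=1-a$ shows that the loss factor is infinite.

Assume now that neither uses $R_{m+1}$. Let $\Pi_j=\sum_{i\le j}\pi_i$, and define $\Pi_j'$ likewise. Let $j$ be the first index with $\max(\Pi_j,\Pi_j')\ge4^{j+1-m}$, and put $\theta=4^{j+1-m}$. Since one of the mixtures avoids $R_m$, we have $j\le m-1$.

Say $\Pi_j\ge\theta$. By minimality of $j$, $\pi_j>0$. Hence $\pi_j'=0$ and $\Pi_j'\le\theta/4$. Let $G$ and $F$ be the mixtures with weights $\pi$ and $\pi'$ respectively, and take $\mu=1-a(1-\theta/2)\le1-\delta$.

- In $G$, move half of the mass of each atom in $\{Y\ge y_j\}$ to $Y=0$. The mean of $X$ rises by $a\Pi_j/2$, so it becomes at least $\mu$. Hence $\mathcal K(G,\mu)\le G(Y\ge y_j)\log2\le a/y_j$.
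- Under $F$, the statistic $\min(Y/y_{j+1},1)$ has mean between $a(1-\theta/4)/y_{j+1}$ and $a/y_{j+1}$. Under any law with $\mathbb E[X]\ge\mu$, its mean is at most $a(1-\theta/2)/y_{j+1}$. By (F4), $\mathcal K(F,\mu)\ge a\theta^2/(32y_{j+1})$.

The loss factor is therefore at least $\theta^2a^{-1/m}/32\ge16^{-m-1}\delta^{-1/m}$. $\square$

## E Proofs of Theorem 3 and Proposition 3: regret analysis

### E.1 Proof of Theorem 3

We use the decomposition into pre- and post-convergence rounds from Baudry et al. [2023]. Let $F_{k,n}$ and $\mu_{k,n}$ be the empirical distribution and mean of the first $n$ rewards of arm $k$. Let arm $1$ be optimal, and assume first that $\mu^\star\le1-\delta$. Fix $\mu\in(\mu_k,\mu^\star)$ and put $\gamma=\mu^\star-\mu$.

**Rounds with $\mu^\star(t)\ge\mu$** An empirically best arm has $\widetilde{\mathcal K}=0$. So when $N_k(t)\widetilde{\mathcal K}_k(t)>\log T$, `CIMED` does not pull $k$, and `CMED` pulls it with probability at most $1/T$.

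In the other rounds, Lemma 1 and monotonicity in the threshold give $n\mathcal K(F_{k,n},\mu)\le\rho\log T$ for $n=N_k(t)$. The expected number of pulls of $k$ in this regime is thus at most
$$1+\sum_{n\ge1}\mathbb P\big(n\mathcal K(F_{k,n},\mu)\le\rho\log T\big).\tag{10}$$
Fix $\lambda\in(0,1/(1-\mu))$ such that $I=\mathbb E_{F_k}[\log(1-\lambda(X-\mu))]>0$. By (2), $n\mathcal K(F_{k,n},\mu)$ dominates a sum of $n$ bounded i.i.d. variables of mean $I$. Hoeffding's inequality then bounds (10) by $(1+o(1))\rho\log T/I$.

**Rounds with $\mu^\star(t)<\mu$** Let $E_n=\exp(n\mathcal K(F_{1,n},\mu))\,\mathbb I(\mu_{1,n}<\mu)$. In such a round, if $N_1(t)=n$, Lemma 1 gives $\exp(n\widetilde{\mathcal K}_1(t))\le E_n$.

- `CIMED` can then pull $k$ only if $N_k(t)\le nE_n$. There are at most $\sum_nnE_n$ such pulls in total.
- `CMED` pulls arm $1$ with probability at least $1/(KE_n)$. The expected number of these rounds is at most $K\sum_n\mathbb E[E_n]$.

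It remains to bound $\mathbb E[E_n]$. If $\mu_F<\mu$, the monotonicity of $\lambda_F$, Lemma 2 and (F4) give
$$\mathcal K(F,\mu^\star)-\mathcal K(F,\mu)\ge\mathcal K(F,\mu_F+\gamma)\ge2\gamma^2 .$$
Next we use the argument of Cover [1991], which Agrawal et al. [2021] brought to $\mathcal K_{\inf}$. The variables $y_i=(1-X_i)/(1-\mu^\star)$, formed from the rewards of arm $1$, are independent, non-negative and of mean $1$. With $e_r$ the elementary symmetric polynomials,
$$e^{n\mathcal K(F_{1,n},\mu^\star)}=\max_{0\le s\le1}\sum_{r=0}^ns^r(1-s)^{n-r}e_r(y)\le\sum_{r=0}^n\frac{e_r(y)}{\binom nr}.$$
The right-hand side has expectation $n+1$. Hence $\mathbb E[E_n]\le(n+1)e^{-2n\gamma^2}$, and this regime contributes $\mathcal O(1)$ pulls.

Letting $I\uparrow\mathcal K(F_k,\mu)$ and then $\mu\uparrow\mu^\star$ proves the first claim.

**The case $\mu^\star>1-\delta$** In the first regime, use instead $\widetilde{\mathcal K}_k(t)\ge2(\mu-\mu_{k,n})_+^2$. This holds by (F4), because compression preserves the mean. Hoeffding's inequality then gives $\mathcal O(\log T)$ pulls. The second regime is unchanged if $\mu^\star<1$, and is empty if $\mu^\star=1$. $\square$

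### E.2 Proof of Proposition 3

Consider an instance where arm $1$ always pays $\mu<1$, and arm $2$ has a law $P$ with $\mu_P<\mu$. Arm $2$ is pulled infinitely often, since otherwise its index would stay finite while that of arm $1$ diverges.

Almost surely, the two indices are therefore eventually $\log N_1(t)$ and $N_2(t)(\psi(P,\mu)+o(1))$. Comparing them at the last pull of each arm before $T$ gives
$$N_2(T)/\log T\longrightarrow1/\psi(P,\mu)\in(0,\infty]\quad\text{almost surely}.\tag{11}$$

We claim that $\psi(G,\mu)\le\mathcal K(G,\mu)$ for every $G$ and $\mu<1$. This holds by assumption if $\mu_G\ge\mu$. Suppose it fails for some $G$ with $\mu_G<\mu$. Choose $G'$ with $\mu_{G'}>\mu$, and a number $s$, such that
$$1/\psi(G,\mu)<s<1/\mathrm{KL}(G,G').$$
The event $\{N_2(T)\le s\log T\}$ is determined by the first $\lfloor s\log T\rfloor$ rewards of arm $2$. Under $G$, its probability tends to $1$ by (11). Under $G'$, its probability is at most $T^{-1+o(1)}$, by uniform efficiency and Markov's inequality. Then (F4) gives $s\log T\cdot\mathrm{KL}(G,G')\ge(1-o(1))\log T$, a contradiction.

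Finally, choose $F$, $G$ and $\mu\le1-\delta$ with $\Phi(F)=\Phi(G)$ and $\mathcal K(F,\mu)>r\,\mathcal K(G,\mu)$. Then $\mu_F<\mu$, and
$$\psi(F,\mu)=\psi(G,\mu)\le\mathcal K(G,\mu)<\mathcal K(F,\mu)/r.$$
Apply (11) with $P=F$, and conclude by Fatou's lemma. $\square$
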